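\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\q}{\mathsf q}
\newcommand{\FF}{\mathcal F}
\newcommand{\Err}{\mathcal E_N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\allowdisplaybreaks

\begin{document}
\title{The Logarithmic Correction to the Free Energy of an Enriched Continuous Random Energy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alban, Ho and Ko coupled the continuous random energy model to a Ruelle cascade through an increasing path $\q$. In the weak correlation regime, they found a limit $f$ of the free energy $F_N$ that does not involve the covariance function $A$. We study the next term, $N(F_N-f)$.

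Suppose that the freezing parameter $m$ lies in $(0,1)$ and that $\q$ has a positive derivative at $m$. For $A(x)=x$, we prove that
\[
N(F_N-f)\sim\frac{1-\theta}{m}\ln N,\qquad \theta=\Big(1+\frac{2\ln2}{m^3\q'(m)}\Big)^{-1/2}.
\]
Thus Bramson's coefficient $3/2$ is replaced by a continuous function of the slope of the path. If instead $A(x)\le x-\varepsilon\min(x,1-x)$ and the inverse temperature is positive, the correction is bounded. Both results follow from formulae for general paths. Their error is bounded under a logarithmic integrability condition, and is $o(\ln N)$ unless $\q$ has a plateau at the critical level. The proof relates the correction to the concave majorant of a random walk.
\end{abstract}

\section{Introduction}

The continuous random energy model (CREM) of \cite{BK} is a Gaussian process on the leaves of a binary tree, whose covariance is a function $A$ of the overlap. When $A(x)\le x$, its limiting free energy is that of independent energies, and the correlations show only at the next order. At low temperature, the logarithm of the partition function lags behind its linear term by $\frac1{2m}\ln N$ for independent energies, and by $\frac3{2m}\ln N$ for the branching random walk $A(x)=x$. Here $m$ is the ratio of the temperature to the critical temperature.

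Motivated by the Hamilton--Jacobi approach to spin glasses \cite{DM}, Alban, Ho and Ko \cite{AHK} added a field indexed jointly by the binary tree and by a Ruelle cascade. This field is described by an increasing path $\q$. They computed the limiting free energy, which again does not depend on $A$.

We ask what the cascade does to the coefficients $1/2$ and $3/2$. For a path with positive slope at $m\in(0,1)$, neither of them survives. The first becomes $0$. The second becomes a number in $(0,1)$ that depends on the slope. For example, it equals $1-1/\sqrt3$ when only the cascade field is present and $\q(u)=\kappa u$ with $\kappa>\ln2$.

\subsection{Notation and Definitions}

We write $c=\ln2$ throughout. Let $A\colon[0,1]\to[0,1]$ be right-continuous and increasing, with $A(0)=0$ and $A(1)=1$. For two words, $\sigma\wedge\tilde\sigma$ denotes the length of their longest common prefix. Consider a step function
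\begin{equation}\label{eq:step}
\q=\sum_{k=0}^Mq_k\one_{[\zeta_k,\zeta_{k+1})},\qquad 0=\zeta_0<\dots<\zeta_{M+1}=1,\quad 0\le q_0\le\dots\le q_M.
\end{equation}
For $t\ge0$, the \emph{enriched Hamiltonian} is the Gaussian process $H$ on $\{-1,1\}^N\times\mathbb N^M$ with mean $-N(t+q_M)$ and
\[
\operatorname{Cov}\big(H(\sigma,\alpha),H(\tilde\sigma,\tilde\alpha)\big)=2tNA\big(\tfrac{\sigma\wedge\tilde\sigma}N\big)+2(\sigma\wedge\tilde\sigma)\,q_{\alpha\wedge\tilde\alpha}.
\]
Let $(v_\alpha)$ be the weights of an independent Ruelle cascade with parameters $\zeta_1,\dots,\zeta_M$ (see \cite{Pan}). The \emph{enriched free energy} is
\[
F_N^A(t,\q)=-\frac1N\,\E\ln\sum_{\alpha}v_\alpha\sum_\sigma e^{H(\sigma,\alpha)}.
\]
It is $1$-Lipschitz in $\q$ for the $L^1$ norm \cite[Proposition 1.2]{AHK}. It therefore extends to the set $Q_1$ of integrable, right-continuous, increasing paths $\q\colon[0,1)\to[0,\infty)$.

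Define the \emph{freezing parameter} and the \emph{critical level} by
\[
m=\sup\{u\in(0,1):t+\q(u)<c/u^2\}\in(0,1],\qquad s_*=\frac c{m^2}-t.
\]
They are characterized by the property that $\q\le s_*$ on $[0,m)$ and $\q\ge s_*$ on $[m,1)$. If $A(x)\le x$ and $A$ has a finite left-derivative at $1$, then by \cite[Theorems 1.3 and 1.7]{AHK}, $F_N^A(t,\q)$ converges to
\begin{equation}\label{eq:f}
f(t,\q)=-c+\int_0^1\Big(t+\q(u)-\frac c{u^2}\Big)_+\dd u=\int_m^1(t+\q(u))\dd u-\frac cm.
\end{equation}

The correction is governed by the distance of the path from the critical level. Set
\[
d(u)=m^2|\q(u)-s_*|,\qquad G(x)=\frac1m\int_0^m(x-d(u))_+\dd u+\frac1m\int_m^1(-x-d(u))_+\dd u.
\]
With $\mathsf z$ a standard Gaussian variable, let
\[
\theta_n=\E\exp\big(-nG(\sqrt{2c/n}\,\mathsf z)\big)\in(0,1],\qquad \Err=\int_0^1\ln\big(2+\min\{N,1/d(u)\}\big)\dd u.
\]
The quantity $\Err$ is our error term. It is bounded in $N$ when $\int_0^1\ln_+(1/d(u))\dd u<\infty$, and it is $o(\ln N)$ when $d>0$ almost everywhere. If $\q=s_*$ on an interval, it has order $\ln N$, and the theorems below do not identify the coefficient.

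\begin{theorem}\label{thm:brw}
Let $A=\id$, $t\ge0$ and $\q\in Q_1$. For all $N\ge1$,
\[
\bigg|N\big(F_N^{\id}(t,\q)-f(t,\q)\big)-\frac1m\bigg(\sum_{n=1}^N\frac{1-\theta_n}n+\ln\frac1{\theta_N}\bigg)\bigg|\le C\Err,
\]
where $C$ depends only on an upper bound for $t+\|\q\|_1$.
\end{theorem}

We call $A$ \emph{strictly weak} if there is $\varepsilon>0$ such that $A(x)\le x-\varepsilon\min(x,1-x)$ on $[0,1]$. For these covariance functions the sum disappears.

\begin{theorem}\label{thm:weak}
Let $A$ be strictly weak, $t>0$ and $\q\in Q_1$. For all $N\ge1$,
\[
\bigg|N\big(F_N^A(t,\q)-f(t,\q)\big)-\frac1m\ln\frac1{\theta_N}\bigg|\le C\Err,
\]
where $C$ depends only on $\varepsilon$, $t$ and an upper bound for $\|\q\|_1$.
\end{theorem}

We write $x\asymp y$ when $x/y$ is bounded above and below by positive constants.

\begin{corollary}\label{cor}
Fix $t\ge0$ and $\q\in Q_1$ with $m<1$. In the statements about $F_N^A$, assume that $A$ is strictly weak and $t>0$.
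\begin{enumerate}
\item[(i)] Suppose that $\q$ is differentiable at $m$ with $\q'(m)>0$, and let $\theta=\big(1+\frac{2\ln2}{m^3\q'(m)}\big)^{-1/2}$. Then
\[
N(F_N^{\id}-f)=\frac{1-\theta}m\ln N+o(\ln N),\qquad N(F_N^A-f)=O(1).
\]
The term $o(\ln N)$ is $O(1)$ if $\q(u)=\q(m)+\q'(m)(u-m)+O(|u-m|^{1+\beta})$ near $m$ for some $\beta>0$.
\item[(ii)] If $|\q(u)-s_*|\asymp|u-m|^\gamma$ near $m$ for some $\gamma>1$, then
\begin{align*}
N(F_N^{\id}-f)&=\frac1m\Big(\frac32-\frac1{\gamma+1}\Big)\ln N+O(1),\\
N(F_N^A-f)&=\frac1m\Big(\frac12-\frac1{\gamma+1}\Big)\ln N+O(1).
\end{align*}
\item[(iii)] If $|\q(u)-s_*|\ge|u-m|^\gamma$ near $m$ for some $\gamma\in(0,1)$, then both corrections are bounded. This includes paths that jump strictly across $s_*$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $t=0$ and $\q(u)=\kappa u^p$ with $\kappa>\ln2$ and $p>0$, we get $\theta=\sqrt{p/(p+2)}$. Together with (ii), this shows that every number in $(0,1)\cup(1,3/2)$ occurs in place of $3/2$.
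\end{remark}

\begin{remark}
In case (i), suppose that $\q$ is $C^1$ near $m$. Differentiating \eqref{eq:f} and the relation $t+\q(m)=c/m^2$ gives $\partial_tf=1-m$ and $\partial_t^2f=(\q'(m)+2c/m^3)^{-1}$. Hence
\[
\theta^2=1-\frac{2\ln2\;\partial_t^2f}{(1-\partial_tf)^3},
\]
so the coefficient can be read off from the curvature of the limiting free energy.
\end{remark}

\subsection{Previous Works}

The closest work is \cite{AHK}, which proves convergence to \eqref{eq:f} without a rate. Enriched free energies have since been used to identify the limit for non-convex spin glasses \cite{BCHIM,CIM}. Quantitative versions of the Parisi formula for the Sherrington--Kirkpatrick model are given in \cite{AL}. We know of no earlier result on the second-order term of the enriched CREM with a continuous cascade.

Without enrichment, the coefficient $1/2$ goes back to \cite{Der}. It persists for the maximum of variable speed branching Brownian motion with weak correlations \cite{BH1}. The coefficient $3/2$ was found by Bramson \cite{Bra} for branching Brownian motion. For the branching random walk, see \cite{ABR} for the extremes and \cite{HS} for the partition function. Hu and Shi \cite{HS} also estimate a single fractional moment of fixed order, which corresponds to a cascade with one level. A continuous path involves a continuum of nested moments whose orders cross $m$. In Corollary~\ref{cor}(i), every dyadic scale of this crossing contributes.

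Intermediate coefficients are known for models whose covariance or temperature is tuned with the system size \cite{ABGH,AO,BH2,KS}. Non-classical delays also occur for Fisher--KPP equations with a singular nonlinearity \cite{BoH}. In Corollary~\ref{cor}, the data $A$, $t$ and $\q$ are fixed, and they may be smooth.

We use several classical ideas. These are the spinal change of measure \cite{Lyo}, the tightness argument of Dekking and Host \cite{DH}, and the description of the concave majorant of a random walk that originates with Sparre Andersen and Spitzer \cite{AP,Spi}. The duality between nested moments and relative entropies appears, for limiting free energies, in \cite{BoK}. We use it at finite $N$.

\subsection{Outline of the Paper}

The path $\q$ acts as a clock for Brownian motions on the edges of the tree. We follow one distinguished leaf, whose ancestral line at time $s_*$ is a centered random walk $S$. Informally, a level $u<m$ of the cascade charges the amount by which $S$ rises above the line of slope $d(u)$. A level $u\ge m$ charges the same amount for the reversed walk. We now define the total charge, leaving room for a perturbation.

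For $K\ge1$, call a measurable function $b\colon[0,1)\to[0,K]$ \emph{$K$-admissible} if
\begin{equation}\label{eq:adm}
|\ln b(u)|\le K\big(\sqrt{|u-m|}+d(u)\big)\qquad\text{whenever }d(u)\le1/K.
\end{equation}
For a sequence $S=(S_0,\dots,S_N)$ with $S_0=0$, put $S_k^u=S_k$ if $u<m$ and $S_k^u=S_{N-k}-S_N$ if $u\ge m$. Define
\begin{equation}\label{eq:D}
D_b(S)=\frac1m\int_0^1\max_{0\le k\le N}\big(b(u)S_k^u-kd(u)\big)\dd u,
\end{equation}
and let $\rho(u)$ be the smallest maximizer. Let $G_b$ and $\theta_n^b$ be defined as $G$ and $\theta_n$, with $\pm x$ replaced by $\pm b(u)x$ in the integrands of $G$. When $S$ is a random walk with centered Gaussian steps of variance $2c$, set
\begin{equation}\label{eq:g}
\Pi_N^b=\E e^{-D_b(S)},\qquad g_N=e^{-D_b(S)}/\Pi_N^b,\qquad g_k=\E[g_N\mid S_1,\dots,S_k].
\end{equation}

\begin{proposition}\label{prop:walk}
Let $b$ be $K$-admissible. The following hold with constants that depend only on $K$ and a lower bound for $m$.
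\begin{enumerate}
\item[(a)] $\theta_N^b\asymp\theta_N\ge N^{-1/2}/C$ and $\Pi_N^b\asymp\theta_N\exp\big(-\sum_{n\le N}(1-\theta_n)/n\big)$.
\item[(b)] $g_N\le C(\rho(u)+2)^2g_{N-\rho(u)}$ for all $u\ge m$.
\item[(c)] $\E g_k^2\le C(k+2)^8$ for $0\le k\le N$.
\end{enumerate}
\end{proposition}

Section~\ref{sec:prop} bounds the free energy from both sides in terms of a single ancestral line. Proposition~\ref{prop:walk} is proved in Section~\ref{sec:walk}. In Section~\ref{sec:brw} we bound $N(f-F_N^{\id})$ above and below by $\frac1m\ln\Pi_N^b\pm C\Err$, with two different admissible functions $b$. This gives Theorem~\ref{thm:brw}. Sections~\ref{sec:weak} and~\ref{sec:cor} prove Theorem~\ref{thm:weak} and Corollary~\ref{cor}, and Section~\ref{sec:out} lists what remains open.

\section{Properties of the Free Energy}\label{sec:prop}

In this section $A$ is arbitrary, $f$ is given by \eqref{eq:f}, and
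\[
\Delta_N=N\big(f(t,\q)-F_N^A(t,\q)\big).
\]
Constants $C$ depend only on an upper bound for $t+\|\q\|_1$. Note that $1/m\le C$, because $t+\|\q\|_1\ge(1-m)c/m^2$.

It suffices to prove both theorems for step functions. Indeed, fix $N$. Round $\q$ down to a fine grid on $[0,m)$. On $[m,1)$, truncate it at a high level and round it up. This gives a step function $\tilde\q$ with the same $m$, such that $\|\tilde\q-\q\|_1\le1/N$ and $\tilde d\ge\min(d,1)$ almost everywhere. Then $\Delta_N$ changes by at most $2$, and $\Err$ grows by at most a factor $3$. Moreover $|\tilde G-G|\le1/N$, so $\theta_n$ and $\ln\theta_n$ change by at most $n/N$. The main terms of both theorems therefore change by at most $2/m$.

From now on, $\q$ is as in \eqref{eq:step}. Let
\[
L=1+2t+2\|\q\|_1,\qquad \eta=\min\{m,1/(4L)\}.
\]
By repeating a value of $\q$ if necessary, we may assume that $\eta=\zeta_j$ for some $1\le j\le M$.

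\subsection{Recursive Formula and Entropy}

Attach independent Brownian motions, of variance $2$ per unit time, to the edges of the binary tree. At generation $k$, the initial value is a centered Gaussian of variance $2tN\big(A(\frac kN)-A(\frac{k-1}N)\big)$. For a vertex $\tau$, let $B_\tau(s)$ be the sum of the motions between the root and $\tau$. Let $\FF_s$ be generated by all the motions up to time $s$. Put $T=q_{M+1}=\max(q_M,s_*)$ and
\[
Z=\sum_{\sigma\in\{-1,1\}^N}e^{B_\sigma(T)-N(t+T)},\qquad X_{M+1}=\ln Z,\qquad X_{k-1}=\frac1{\zeta_k}\ln\E\big[e^{\zeta_kX_k}\bigm|\FF_{q_{k-1}}\big].
\]
The first step of the recursion has $\zeta_{M+1}=1$ and only replaces $T$ by $q_M$. The standard formula for averages over a cascade \cite[Proposition 2.2 and Lemma 2.4]{AHK} thus reads $-NF_N^A=\E X_0$.

For a law $R$ on $\FF_T$, let $h(s)$ be the relative entropy of $R$ with respect to $\mathbb P$, both restricted to $\FF_s$.

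\begin{lemma}\label{lem:ent}
For every $R$ with $h(T)<\infty$,
\begin{equation}\label{eq:entlow}
\frac1\eta\ln\E e^{\eta X_j}\ge\E_R\ln Z-h(T)-\int_\eta^1h(\q(u))\frac{\dd u}{u^2}.
\end{equation}
Moreover, there is such an $R$ for which
\begin{equation}\label{eq:entup}
-NF_N^A=\E_R\ln Z-h(T)-\int_0^1h(\q(u))\frac{\dd u}{u^2}.
\end{equation}
\end{lemma}

\begin{proof}
Each $X_k$ is a Lipschitz function of finitely many Gaussian variables, so it is $R$-integrable. The conditional Gibbs variational principle and the chain rule for entropy give
\[
\E_RX_{k-1}\ge\E_RX_k-\big(h(q_k)-h(q_{k-1})\big)/\zeta_k.
\]
Likewise, $\frac1\eta\ln\E e^{\eta X_j}\ge\E_RX_j-h(q_j)/\zeta_j$. Adding the inequalities for $k>j$ and summing by parts gives \eqref{eq:entlow}. For the law with density $\prod_{k=1}^{M+1}e^{\zeta_k(X_k-X_{k-1})}$, the displayed inequalities are equalities, and $R=\mathbb P$ on $\FF_{q_0}$. This gives \eqref{eq:entup}.
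\end{proof}

The next lemma shows that the levels below $\eta$ have a bounded effect. It adapts the argument of \cite{DH}.

\begin{lemma}\label{lem:DH}
If $A$ is $2$-Lipschitz, then $\frac1\eta\ln\E e^{\eta X_j}\le-NF_N^A+C$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\E X_j\le\E X_0$. It is therefore enough to bound $\E e^{\eta Y}$, where $Y=X_j-\E X_j$.

The path $\hat\q=\max(\q,q_j)$ satisfies $\|\hat\q\|_1\le2\|\q\|_1$ and $\E X_j=-NF_N^A(t,\hat\q)$. Let $H$ and $H^w$, $w\in\{-1,1\}^n$, be independent enriched Hamiltonians with path $\hat\q$. On $\{-1,1\}^{N+n}\times\mathbb N^M$, consider the two fields
\[
(w\sigma,\alpha)\mapsto H^w(\sigma,\alpha)\qquad\text{and}\qquad(\sigma w,\alpha)\mapsto H(\sigma,\alpha).
\]
They have equal means and variances. At two words with overlap $i$, their covariances are those of $H$ at the overlaps $(i-n)_+$ and $\min(i,N)$. These differ by at most $2n(2t+\hat q_{\alpha\wedge\tilde\alpha})$.

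Interpolate between the two fields. By the invariance of the cascade \cite[Chapters 2 and 4]{Pan}, the event $\alpha\wedge\tilde\alpha=k$ has averaged Gibbs probability $\zeta_{k+1}-\zeta_k$ along the interpolation. Gaussian integration by parts then shows that the expected logarithms of the two partition functions differ by at most $n(2t+\|\hat\q\|_1)$. For the second field, this expectation is $\E X_j+nc$. For the first, it is at least $\E\max_wX_j^w$, because the recursion is monotone in its terminal value. Hence, for independent copies $Y^w$ of $Y$,
\[
\E\max_{w\in\{-1,1\}^n}Y^w\le nL.
\]

The case $n=1$ gives $\E Y_-=\E Y_+\le\E(Y-Y')_+\le L$, where $Y'$ is an independent copy. Let $x>0$ with $p=\mathbb P(Y>x)>0$, and take $n=\lceil\log_2(1/p)\rceil$. The maximum then exceeds $x$ with probability at least $1/2$, so $x/2-L\le nL$. It follows that $p\le4\cdot2^{-x/(2L)}$. Since $\eta\le1/(4L)$ and $c/2>1/4$, the expectation $\E e^{\eta Y}$ is bounded by an absolute constant.
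\end{proof}

\subsection{The Spine}

Let $\bar\zeta(s)=\max\big(m,\operatorname{Leb}\{u:\q(u)\le s\}\big)$. This step function equals $m$ for $s<s_*$. For a vertex $\tau$ of generation $k$, put
\[
V_\tau(s)=mB_\tau(0)+\int_0^s\bar\zeta\dd B_\tau-r_k(s)-kc,\qquad r_k(s)=m^2tNA\big(\tfrac kN\big)+k\int_0^s\bar\zeta^2.
\]
Then $2^ke^{V_\tau(s)}$ is a product of $k$ independent mean-one martingales, one for each edge.

Up to endpoints, $\{u\ge m:s<\q(u)\}$ is the interval $(\bar\zeta(s),1)$. Therefore
\[
1+\int_m^1\one_{s<\q(u)}\frac{\dd u}{u^2}=\frac1{\bar\zeta(s)},\qquad\int_0^T(1-\bar\zeta)=\int_m^1\q.
\]
For a leaf $\sigma$, the first identity gives
\[
V_\sigma(T)+\int_m^1V_\sigma(\q(u))\frac{\dd u}{u^2}=B_\sigma(T)-N\Big(mt+\int_0^T\bar\zeta+\frac cm\Big).
\]
The second identity and \eqref{eq:f} then yield
\begin{equation}\label{eq:Z}
e^{Nf}Z=\sum_\sigma\exp\Big(V_\sigma(T)+\int_m^1V_\sigma(\q(u))\frac{\dd u}{u^2}\Big).
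\end{equation}

Fix a leaf $\sigma$. Let $\Q$ be the law of the $N$ motions on its ancestral line, tilted by $2^Ne^{V_\sigma(T)}$. Write $V_k$ for the process $V_\tau$ at the ancestor of generation $k$. Under $\Q$ the edges are independent, and $V$ is Gaussian with
\begin{equation}\label{eq:cov}
\E_\Q V_k(s)=r_k(s)-kc,\qquad\operatorname{Cov}_\Q\big(V_k(s),V_l(s')\big)=2r_{\min(k,l)}(\min(s,s')).
\end{equation}
Define
\[
S_k=V_k(s_*),\qquad U_k(u)=\begin{cases}V_k(\q(u)),&u<m,\\ V_{N-k}(\q(u))-V_N(\q(u)),&u\ge m,\end{cases}
\]
and $\delta(u)=|r_N(\q(u))/N-c|$. We have $r_N(s_*)=Nc$, and $m\le\bar\zeta(s)\le\max(u,m)$ for $s<\q(u)$. Hence
\begin{equation}\label{eq:delta}
d(u)\le\delta(u)\le\frac{d(u)}{\omega(u)},\qquad\text{where }\omega(u)=\frac{m^2}{\max(u,m)^2}.
\end{equation}

In the next two lemmas, $g_N$ is any positive function of $(S_k)_{k\le N}$ such that $\E_\Q g_N=1$ and $\ln g_N$ is Lipschitz. We put $g_k=\E_\Q[g_N\mid S_1,\dots,S_k]$, and write $g_k(\tau)$ for this function evaluated along the line of $\tau$. Let $\mu$ be the law with density $g_N$ with respect to $\Q$, and let $\nu(\mathrm du)=m^{-2}\omega(u)\dd u$.

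\begin{lemma}\label{lem:up}
Let $\rho(u)\in\{0,\dots,N\}$ be any measurable function of $u$ and $S$. Then
\[
\Delta_N\le\ln\E_\Q\exp\Big(\int_0^1\Big[-U_{\rho(u)}(u)+2\ln(\rho(u)+2)-\one_{u\ge m}\ln g_{N-\rho(u)}\Big]\nu(\mathrm du)\Big).
\]
\end{lemma}

\begin{proof}
Define
\[
\Lambda_u=\begin{cases}\sum_{k=0}^N(k+2)^{-2}\sum_{|\tau|=k}e^{V_\tau(\q(u))},&u<m,\\[3pt] \sum_{k=0}^N(k+2)^{-2}\sum_{|\tau|=N-k}e^{V_\tau(\q(u))}g_{N-k}(\tau),&u\ge m.\end{cases}
\]
This variable is $\FF_{\q(u)}$-measurable, since $\q(u)\ge s_*$ for $u\ge m$. Its mean is at most $1$, so $h(\q(u))\ge\E_R\ln\Lambda_u$. We also have $h\ge0$ and $\nu(\mathrm du)\le u^{-2}\dd u$. Thus \eqref{eq:entup} and the Gibbs variational principle give
\[
-NF_N^A\le\E_R\Big[\ln Z-\int\ln\Lambda_u\,\nu(\mathrm du)\Big]-h(T)\le\ln\E\Big[Z\exp\Big(-\int\ln\Lambda_u\,\nu(\mathrm du)\Big)\Big].
\]
Now expand $Z$ by \eqref{eq:Z}. In the term of the leaf $\sigma$, compute $\rho(u)$ along $\sigma$. Bound $\Lambda_u$ from below by its single summand with $k=\rho(u)$ and $\tau$ an ancestor of $\sigma$. The claim follows from the definition of $\Q$.
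\end{proof}

\begin{lemma}\label{lem:low}
Suppose that $A$ is $2$-Lipschitz and that $\E_\Q g_k^2\le C_0(k+2)^8$ for all $k$. Then
\[
\Delta_N\ge-\frac1m\E_\mu\ln g_N-\int_\eta^1\E_\mu\max_{0\le k\le N}\big(U_k(u)+10\ln(k+2)\big)\frac{\dd u}{u^2}-C,
\]
where $C$ may also depend on $C_0$.
\end{lemma}

\begin{proof}
Choose a uniform leaf, give the motions on its line the law $\mu$, and leave the other motions unchanged. The resulting law $R$ has density $\Lambda=\sum_\sigma e^{V_\sigma(T)}g_N(\sigma)$. Given $\FF_T$, the chosen leaf is $\sigma$ with probability $e^{V_\sigma(T)}g_N(\sigma)/\Lambda$. Jensen's inequality for these weights, applied to \eqref{eq:Z}, gives
\begin{equation}\label{eq:low1}
Nf+\E_R\ln Z-h(T)\ge\E_\mu\Big[\int_m^1V_N(\q(u))\frac{\dd u}{u^2}-\ln g_N\Big].
\end{equation}

Let $g_{k,s}$ be the conditional $\Q$-expectation of $g_N$ given the first $k$ motions up to time $s$. On $\FF_s$, the density of $R$ is $\sum_\sigma e^{V_\sigma(s)}g_{N,s}(\sigma)$. Condition on the chosen leaf and its motions. The leaves at overlap $k<N$ with it contribute $\frac12e^{V_k(s)}g_{k,s}$ to the conditional mean of this density. By Jensen's inequality,
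\[
h(s)\le\E_\mu\ln\sum_{k=0}^Ne^{V_k(s)}g_{k,s}.
\]
Take $s=\q(u)$, and write $\mathcal M(u)$ for the maximum in the statement.

If $u<m$, the sum is at most $e^{\mathcal M(u)}\sum_k(k+2)^{-10}g_{k,s}$. Moreover, $\E_\mu g_{k,s}=\E_\Q g_{k,s}^2\le\E_\Q g_k^2$.

If $u\ge m$, then $g_{k,s}=g_k$, and the sum is at most
\[
e^{V_N(s)}g_N\,e^{\mathcal M(u)}\sum_k(k+2)^{-10}\frac{g_{N-k}}{g_N}.
\]
Here $\E_\mu[g_{N-k}/g_N]=1$. In both cases, another use of Jensen's inequality gives
\begin{equation}\label{eq:low2}
h(\q(u))\le\one_{u\ge m}\,\E_\mu\big[V_N(\q(u))+\ln g_N\big]+\E_\mu\mathcal M(u)+C.
\end{equation}
Insert \eqref{eq:low1} and \eqref{eq:low2} into \eqref{eq:entlow}, and apply Lemma~\ref{lem:DH}. The terms $V_N$ cancel, and $-\ln g_N$ receives the weight $1+\int_m^1u^{-2}\dd u=1/m$.
\end{proof}

\section{Proof of Proposition~\ref{prop:walk}}\label{sec:walk}

The least concave majorant of $S$ is piecewise linear, and its linear pieces are called faces. The maximum in \eqref{eq:D} does not change if $S$ is replaced by this majorant. A face of length $n$ and slope $x$ contributes $n(b(u)x-d(u))_+$ to it if $u<m$, and $n(-b(u)x-d(u))_+$ if $u\ge m$. Hence
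\begin{equation}\label{eq:faces}
D_b(S)=\sum_{\text{faces }(n,x)}nG_b(x).
\end{equation}

We use the following result \cite[Theorem 7]{AP}. Stop a walk with i.i.d.\ continuous steps at an independent time, which is at least $n$ with probability $z^n$. Then the lengths and increments of its faces form a Poisson process with intensity $n^{-1}z^n\,\mathbb P(S_n\in\mathrm dy)$. With \eqref{eq:faces}, this gives the Spitzer-type identity
\begin{equation}\label{eq:spitzer}
\sum_{N\ge0}\Pi_N^bz^N=\exp\Big(\sum_{n\ge1}\frac{\theta_n^b}nz^n\Big),\qquad0<z<1.
\end{equation}

Let $J_b(x)=G_b(x)+x^2/(4c)$ and $J=J_1$. Then
\begin{equation}\label{eq:thetaint}
\theta_n^b=\sqrt{\frac n{4\pi c}}\int e^{-nJ_b(x)}\dd x=\frac1{\sqrt{4\pi cn}}\int e^{-nJ_b(y/n)}\dd y.
\end{equation}
The function $J_b$ is convex, non-negative and zero at the origin. So the first integral decreases in $n$, and the second increases. Thus
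\begin{equation}\label{eq:reg}
\sqrt{n/N}\le\theta_n^b/\theta_N^b\le\sqrt{N/n}\qquad(1\le n\le N).
\end{equation}
Since $G_b(x)\le K|x|/m$, we have $\theta_1^b\ge1/C$, and hence $\theta_N^b\ge N^{-1/2}/C$.

\medskip\noindent\textit{Step 1: Extracting the coefficients.}
Let $E_N=\exp(\sum_{n\le N}\theta_n^b/n)$. We claim that
\begin{equation}\label{eq:coef}
\Pi_N^b\asymp\theta_N^bE_N/N.
\end{equation}
Estimates of this kind are familiar for weighted permutations (see \cite{ABT}). We give a proof that needs only \eqref{eq:reg} and $\theta_n^b\le1$.

Put $\Sigma_N=\sum_{k=0}^N\Pi_k^b$ and $l=\lfloor N/2\rfloor$. By \eqref{eq:spitzer}, $\Sigma_N\le E_N$. Also, $\Sigma_N/E_l\ge\mathbb P(\sum_{n\le l}nP_n\le N)$, where the $P_n$ are independent Poisson variables with means $\theta_n^b/n$. This probability is at least $1/2$ by Markov's inequality. As $E_N\le eE_l$, we obtain $\Sigma_N\asymp E_N\asymp E_l$.

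Differentiating \eqref{eq:spitzer} gives
\[
N\Pi_N^b=\sum_{n=1}^N\theta_n^b\,\Pi_{N-n}^b.
\]
In particular, $\Pi_k^b\le\Sigma_k/k$. By \eqref{eq:reg}, the terms with $n\ge N/2$ have a sum of order $\theta_N^b\Sigma_l\asymp\theta_N^bE_N$. The sum of the other terms is at most $\frac2NE_N\sum_{n\le N}\theta_n^b\le4\theta_N^bE_N$. This proves \eqref{eq:coef}.

\medskip\noindent\textit{Step 2: Removing the perturbation.}
By \eqref{eq:coef}, part (a) follows once we show that
\begin{equation}\label{eq:stab}
\theta_n^b\asymp\theta_n\qquad\text{and}\qquad\sum_{n\ge1}\frac{|\theta_n^b-\theta_n|}n\le C.
\end{equation}
For $x>0$, let
\[
\ell(x)=\operatorname{Leb}\{u<m:d(u)<x\},\qquad\ell(-x)=\operatorname{Leb}\{u\ge m:d(u)<x\}.
\]
For $0<|x|\le x_0=K^{-2}$, put $\gamma(x)=K\big(\sqrt{\ell(Kx)}+K|x|\big)\le2K$. We claim that
\begin{equation}\label{eq:sand}
J(e^{-\gamma(x)}x)\le J_b(x)\le J(e^{\gamma(x)}x).
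\end{equation}
Consider a level $u$ on the side of $m$ selected by the sign of $x$. If $d(u)\ge K|x|$, it contributes neither to $G_b(x)$ nor to $G(e^{-\gamma(x)}x)$. Otherwise $|u-m|\le\ell(Kx)$, because $d$ increases away from $m$. Then $|\ln b(u)|\le\gamma(x)$ by \eqref{eq:adm}. This proves \eqref{eq:sand}.

The region $|x|>x_0$ contributes at most $2e^{-nx_0^2/(4c)}$ to $\theta_n^b$ or $\theta_n$ in \eqref{eq:thetaint}. By \eqref{eq:sand}, each of these two numbers is therefore at most $e^{2K}$ times the other, plus this error. Both are at least $n^{-1/2}/C$, so $\theta_n^b\asymp\theta_n$.

Next, let $\varphi(x)=\sum_{n\ge1}(4\pi cn)^{-1/2}e^{-nJ(x)}\le J(x)^{-1/2}$. By \eqref{eq:sand}, the series in \eqref{eq:stab} is at most
\[
C+\int_{-x_0}^{x_0}\big[\varphi(e^{-\gamma(x)}x)-\varphi(e^{\gamma(x)}x)\big]\dd x.
\]
We treat $x>0$; the other side is identical. Put $x_i=2^{-i}x_0$, $\ell_i=\ell(Kx_i)$ and $y_i=e^{-2K}x_{i+1}$. On $[x_{i+1},x_i]$, bound $\gamma(x)$ by $\gamma(x_i)$ and $\mathrm dx$ by $x_i\,\mathrm d\ln x$. In the variable $\ln x$, we then integrate the difference of two translates of a decreasing function. So this interval contributes at most $2\gamma(x_i)x_i\varphi(y_i)$.

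We have $J(y)\ge y^2/(4c)+\frac y2\ell(\frac y2)$. Also, $\ell(y_i/2)\ge\ell_{i+p}$ for an integer $p$ depending only on $K$. The contribution of the interval is thus at most
\[
C\big(\sqrt{\ell_i}+x_i\big)\min\Big\{1,\sqrt{x_i/\ell_{i+p}}\Big\}\le C\big(\sqrt{\ell_i}-\sqrt{\ell_{i+p}}+2\sqrt{x_i}\big).
\]
The differences telescope, so the sum over $i$ is bounded. This proves (a).

\medskip\noindent\textit{Step 3: Proof of (b).}
By \eqref{eq:D}, $D_b$ is subadditive under concatenation of paths. Hence, for each $i$,
\[
\Pi_N^b\,g_i\ge e^{-D_b(S_0,\dots,S_i)}\,\Pi_{N-i}^b.
\]
For $u\ge m$, the walk touches its concave majorant at $i=N-\rho(u)$. At this index, \eqref{eq:faces} gives $D_b(S_0,\dots,S_i)\le D_b(S)$. Thus $g_{N-\rho(u)}\ge g_N\Pi^b_{\rho(u)}$. Finally, $\Pi_0^b=1$ and $\Pi_n^b\ge\theta_n^b/n\ge n^{-3/2}/C$ for $n\ge1$.

\medskip\noindent\textit{Step 4: Proof of (c).}
Fix $k\ge1$ and $S_0,\dots,S_k$, and let $n=k+\lceil S_k^2\rceil$. Let $W$ and $W'$ be two further independent walks of length $n$. Concatenate $W$, the last $N-k$ steps of $S$, and $W'$, in this order. The result is a random walk $\tilde S$ of length $\tilde N=N-k+2n$. Consider the event
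\[
\max_iW_i\le0,\quad-W_n-(S_k)_-\in[0,1],\quad\max_iW_i'\le W_n',\quad W_n'-(S_k)_+\in[0,1].
\]
Each endpoint condition has probability at least $n^{-1/2}/C$. Given its endpoint, a walk stays below its chord with probability at least $1/n$, since one of its cyclic shifts does. So the event has probability at least $n^{-3}/C$.

On this event, $|\tilde S_{\tilde N}-S_N|\le1$. To an index $i$ of $\tilde S$, associate $i'=0$ if $i\le n$, and $i'=\min(i-n+k,N)$ otherwise. On each of the three pieces,
\[
i'\le i,\qquad N-i'\le\tilde N-i,\qquad\tilde S_i\le S_{i'}+1.
\]
Comparing the maxima in \eqref{eq:D} term by term gives $D_b(\tilde S)\le D_b(S)+2K/m$. Taking expectations with $S_0,\dots,S_k$ fixed, we obtain
\[
\Pi^b_{\tilde N}\ge n^{-3}\,\Pi_N^b\,g_k/C.
\]
The sequence $E_N/N$ is decreasing, so \eqref{eq:reg} and \eqref{eq:coef} give $\Pi^b_{\tilde N}\le C\sqrt n\,\Pi_N^b$. Hence $g_k\le C(k+S_k^2)^4$, which implies (c). \qed

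\section{Proof of Theorem~\ref{thm:brw}}\label{sec:brw}

Let $A=\id$. Under $\Q$, the sequence $S$ is a random walk with centered Gaussian steps of variance $2c$. Put $a(u)=1-d(u)/c\in[0,1]$ for $u<m$, and $a(u)=1$ for $u\ge m$. Gaussian regression in \eqref{eq:cov} gives
\begin{equation}\label{eq:dec}
U_k(u)=a(u)S_k^u-k\delta(u)+\xi_k(u),
\end{equation}
where the centered Gaussian field $\xi$ is independent of $S$. For each $u$, the sequence $\xi(u)$ is a random walk. Its step variance is $2a(u)\delta(u)\le2\delta(u)$.

Let $\lambda(u)=\sqrt{|u-m|}$. Maximizing over $k$ and using $\delta\ge d$, we find that
\begin{equation}\label{eq:log}
10\ln(k+2)-\tfrac14\lambda(u)\delta(u)k\le\psi(u)\qquad(0\le k\le N),
\end{equation}
where
\[
\psi(u)=10\ln\frac{40}{\lambda(u)}+10\ln\big(2+\min\{N,1/d(u)\}\big),\qquad\int_0^1\psi\le C\Err.
\]
We also need a consequence of Doob's inequality for the exponential supermartingale. If $W$ starts at $0$ and has independent centered Gaussian steps of variance at most $v$, then
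\begin{equation}\label{eq:doob}
\E\max_k(W_k-yk)\le\frac v{2y}\qquad(y>0).
\end{equation}
We omit the argument $u$ when it is clear.

\medskip\noindent\textbf{Upper bound for $\Delta_N$:}
Let $\kappa=1+3/m^2$, so that $\int\lambda^{-1}\dd\nu\le\kappa-1$. Choose
\[
\chi=\frac{1+\kappa\lambda}\omega\ge1,\qquad b=\frac{\omega a}\chi.
\]
This $b$ is $K$-admissible for some $K\le C$. Apply Lemma~\ref{lem:up} with $g_N$ from \eqref{eq:g} and the maximizer $\rho$ from \eqref{eq:D}. We use Proposition~\ref{prop:walk}(b), the identity $\nu([m,1))=1/m-1$, and \eqref{eq:log}. The exponent in the lemma is then at most
\[
\Big(\frac1m-1\Big)\big(D_b+\ln\Pi_N^b\big)-\int\big[aS_\rho^u-(1+\lambda)\delta\rho\big]\dd\nu-\int\xi_\rho\dd\nu+C\Err.
\]

Given $S$, the last integral is a centered Gaussian variable. By the Minkowski and Cauchy--Schwarz inequalities, half of its variance is at most
\[
\Big(\int\sqrt{\delta\rho}\dd\nu\Big)^2\le(\kappa-1)\int\lambda\delta\rho\dd\nu.
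\]
Averaging over $\xi$ therefore at worst replaces $1+\lambda$ by $1+\kappa\lambda$. By \eqref{eq:delta}, and since $bS_\rho^u-d\rho\ge0$,
\[
\omega\big[aS_\rho^u-(1+\kappa\lambda)\delta\rho\big]\ge\chi\big[bS_\rho^u-\omega d\rho\big]\ge bS_\rho^u-d\rho.
\]
Integrating against $m^{-2}\dd u$ gives $\int[aS_\rho^u-(1+\kappa\lambda)\delta\rho]\dd\nu\ge D_b/m$. We conclude that
\begin{equation}\label{eq:U}
\Delta_N\le\Big(\frac1m-1\Big)\ln\Pi_N^b+\ln\E_\Q e^{-D_b}+C\Err=\frac1m\ln\Pi_N^b+C\Err.
\end{equation}

\medskip\noindent\textbf{Lower bound for $\Delta_N$:}
This time choose
\[
b(u)=\frac1{1-\lambda(u)/2}\,\max\Big\{1,\frac m{\max(u,\eta)}\Big\}^2,
\]
which is again $K$-admissible for some $K\le C$. Take $g_N$ from \eqref{eq:g}. Lemma~\ref{lem:low} applies by Proposition~\ref{prop:walk}(c). By \eqref{eq:dec} and \eqref{eq:log},
\[
\max_k\big(U_k+10\ln(k+2)\big)\le\max_k\big(aS_k^u-(1-\tfrac\lambda2)\delta k\big)+\max_k\big(\xi_k-\tfrac14\lambda\delta k\big)+\psi.
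\]
The field $\xi$ has the same law under $\mu$ as under $\Q$. By \eqref{eq:doob}, the second maximum on the right has mean at most $4/\lambda$, which is integrable in $u$.

In the first maximum on the right, only $k=0$ and the indices with $S_k^u>0$ matter. Since $a\le1$ and $\delta\ge d$, the choice of $b$ gives, for $u\ge\eta$,
\[
\frac1{u^2}\max_k\big(aS_k^u-(1-\tfrac\lambda2)\delta k\big)\le\frac1{m^2}\max_k\big(bS_k^u-dk\big).
\]
The integral in Lemma~\ref{lem:low} is thus at most $\frac1m\E_\mu D_b+C\Err$. As $-\ln g_N=D_b+\ln\Pi_N^b$, the terms $\E_\mu D_b$ cancel, and
\begin{equation}\label{eq:L}
\Delta_N\ge\frac1m\ln\Pi_N^b-C\Err.
\end{equation}
The theorem follows from \eqref{eq:U}, \eqref{eq:L} and Proposition~\ref{prop:walk}(a). \qed

\section{Proof of Theorem~\ref{thm:weak}}\label{sec:weak}

Constants may now depend on $t$ and $\varepsilon$ as well. We repeat Section~\ref{sec:brw} with the maximum in \eqref{eq:D} restricted to $k\in\{0,N\}$. Then $D_b$ becomes $NG_b(S_N/N)$, the normalization $\Pi_N^b$ becomes $\theta_N^b$, and
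\begin{equation}\label{eq:gREM}
g_N=e^{-NG_b(S_N/N)}/\theta_N^b\le C\sqrt N.
\end{equation}
By \eqref{eq:cov}, the law of the process $V_N$ under $\Q$ does not depend on $A$. So \eqref{eq:dec} still holds for $k\in\{0,N\}$, with $\xi$ independent of $S_N$.

\medskip\noindent\textbf{Upper bound for $\Delta_N$:}
Now $\rho(u)\in\{0,N\}$ is a function of $S_N$. The inequality of Proposition~\ref{prop:walk}(b) holds by \eqref{eq:gREM}, because $g_0=1$. The proof of \eqref{eq:U}, conditioning on $S_N$ instead of $S$, gives $\Delta_N\le\frac1m\ln\theta_N^b+C\Err$.

\medskip\noindent\textbf{Lower bound for $\Delta_N$:}
The free energy $F_N^A$ is increasing in $A$ by Gaussian comparison \cite[Lemma 5.3]{AHK}. We may therefore assume that $A(x)=x-\varepsilon\min(x,1-x)$ with $\varepsilon\le1/2$. Then $A$ is $2$-Lipschitz, and each step of $S$ has variance at least $c$. Take $b$ as in the proof of \eqref{eq:L}.

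\smallskip\noindent\textit{Step 1: Half of the spine is almost untilted.}
We claim that, for any set of at most $\lceil N/2\rceil$ edges of the spine,
\begin{equation}\label{eq:half}
\E_\Q[g_N\mid\text{the motions on these edges}]\le C.
\end{equation}
For $N=1$ this follows from \eqref{eq:gREM}. For $N\ge2$, the conditional density of $S_N$ is at most $C/\sqrt N$. The set $I=\{y:NG_b(y/N)\le1\}$ is an interval containing $0$. By convexity, $\{y:NG_b(y/N)\le x\}\subseteq xI$ for $x\ge1$, so that $\int e^{-NG_b(y/N)}\dd y\le2|I|$. The conditional mean of $e^{-NG_b(S_N/N)}$ is therefore at most $C\min\{1,|I|/\sqrt N\}$. On the other hand,
\[
\theta_N^b\ge e^{-1}\Q(S_N\in I)\ge\min\{1,|I|/\sqrt N\}/C.
\]
This proves \eqref{eq:half}.

In particular, $g_k\le C$ for $k\le N/2$. For $k>N/2$, \eqref{eq:gREM} gives $g_k\le C\sqrt k$. Hence Lemma~\ref{lem:low} applies.

\smallskip\noindent\textit{Step 2: Only the endpoints matter.}
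Fix $u$, and put $\bar k=\min(k,N-k)$, $\varepsilon'=m^2t\varepsilon$ and $W_k=U_k-\E_\Q U_k$. By \eqref{eq:cov}, $\E_\Q U_k=-k\delta-\varepsilon'\bar k$. Moreover, under $\Q$, the sequence $W$ has independent steps of variance at most $C(1+\delta)$. We have
\[
U_k=\tfrac kNU_N+W_k-\tfrac kNW_N-\varepsilon'\bar k,\qquad\ln(k+2)\le\tfrac kN\ln(N+2)+\ln(\bar k+2).
\]
Also, $10\ln(\bar k+2)\le\varepsilon'\bar k/2+C$ and $\bar k|W_N|/N\le\varepsilon'\bar k/4+W_N^2/(\varepsilon'N)$. Combining these bounds,
\begin{align*}
\max_{0\le k\le N}\big(U_k+10\ln(k+2)\big)\le{}&\max_{k\in\{0,N\}}\big(U_k+10\ln(k+2)\big)+C+\frac{W_N^2}{\varepsilon'N}\\
&+\max_{k\le N/2}\big(W_k-\tfrac14\varepsilon'\bar k\big)+\max_{k\ge N/2}\big(W_k-W_N-\tfrac14\varepsilon'\bar k\big).
\end{align*}
Each of the last two maxima is non-negative and depends on at most half of the edges. The same is true, up to rounding, of the two terms in the bound $W_N^2\le2W_l^2+2(W_N-W_l)^2$, where $l=\lfloor N/2\rfloor$. By \eqref{eq:half} and \eqref{eq:doob}, the last three terms of the display have $\mu$-mean at most $C(1+\delta(u))$. This has a bounded integral by \eqref{eq:delta}.

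We may thus restrict the maximum in Lemma~\ref{lem:low} to $k\in\{0,N\}$ at a bounded cost. The proof of \eqref{eq:L} then gives $\Delta_N\ge\frac1m\ln\theta_N^b-C\Err$. In both bounds, $\theta_N^b\asymp\theta_N$ by Proposition~\ref{prop:walk}(a). \qed

\section{Proof of Corollary~\ref{cor}}\label{sec:cor}

In all three cases, $d(u)$ is bounded below by a multiple of a power of $|u-m|$. Hence $\Err=O(1)$, and it remains to estimate $\theta_n$.

\smallskip\noindent(i) Continuity at $m$ forces $\q(m)=s_*$. So $d(u)\sim m^2\q'(m)|u-m|$ as $u\to m$, and $G(x)\sim x^2/(2m^3\q'(m))$ as $x\to0$. By dominated convergence,
\[
\theta_n\to\E\exp\Big(-\frac{c\,\mathsf z^2}{m^3\q'(m)}\Big)=\theta.
\]
Under the additional assumption, $|G(x)-x^2/(2m^3\q'(m))|\le C|x|^{2+\beta}$ for all $x$. Then $\theta_n=\theta+O(n^{-\beta/2})$, and $\sum_n|\theta_n-\theta|/n$ converges.

\smallskip\noindent(ii) Here $J(x)\asymp|x|^{1+1/\gamma}$ for $|x|\le1$. By \eqref{eq:thetaint}, $\theta_n\asymp n^{-1/2+1/(\gamma+1)}$. In particular, $\sum_n\theta_n/n$ converges.

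\smallskip\noindent(iii) Here $G(x)\le C|x|^{1+1/\gamma}$, so $1-\theta_n\le Cn^{(1-1/\gamma)/2}$. Thus $\theta_n\to1$, and $\sum_n(1-\theta_n)/n$ converges.

\smallskip
Inserting these estimates into Theorems~\ref{thm:brw} and~\ref{thm:weak} completes the proof. \qed

\section{Outlook}\label{sec:out}

\subsection{Paths with a Plateau at the Critical Level}

The error $\Err$ enters only through \eqref{eq:log}. It has order $\ln N$ for the model without enrichment at or below the critical temperature, so our theorems do not contain the classical results.

Their main terms are nevertheless consistent with those results. For $\q=0$ and $t>\ln2$, we have $\theta_n\asymp n^{-1/2}$, which gives $\frac3{2m}\ln N$ in Theorem~\ref{thm:brw} and $\frac1{2m}\ln N$ in Theorem~\ref{thm:weak}. For $\q=0$ and $t=\ln2$, we have $\theta_n=\frac12+O(n^{-1/2})$. The main term of Theorem~\ref{thm:brw} is then $\frac12\ln N+O(1)$, which is the critical normalization of \cite{HS}. We conjecture that both theorems hold with a bounded error for every $\q\in Q_1$.

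\subsection{Other Covariance Functions}

We have not determined the correction for functions $A\le\id$ that are neither the identity nor strictly weak. By \eqref{eq:cov}, the spine then has the deterministic shift $m^2t(NA(k/N)-k)$. Lemmas~\ref{lem:up} and~\ref{lem:low} still apply when $A$ is $2$-Lipschitz. However, the steps of $S$ are no longer exchangeable, so the identity \eqref{eq:spitzer} would need a replacement.

\end{document}
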